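# Misspecification Compounds: Exact Regret Floors for Low-Rank Factorial Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensor models let a platform choose among $d^m$ combinations of $m$ factors after testing only a few of them. We ask what this shortcut costs when the model is wrong by up to $\eta$ in each cell. For a budget $d^k\ll N\ll d^{k+1}$ with $k$ dividing $m$, we prove that the minimax simple regret converges to

$$2\eta\,\frac{Q^{m/k}-1}{Q-1},\qquad Q=\min\{(\mu_0r)^{k/2},\ 1+2\eta/\lambda\}.$$

Here $r$ is the Tucker rank, $\mu_0$ the incoherence and $\lambda$ the signal strength per cell. Model error thus compounds like interest, and between consecutive powers of $d$ extra traffic does not reduce it. A model-free comparison of the levels that survive screening leaves a fixed fraction of this loss, however long it runs. One-shot designs lose order $(m-k)\eta(\mu_0r)^{(m-k+1)/2}$ at every signal strength. Consequently, an adaptive experiment of size $O(d)$ can beat every one-shot experiment of size $o(d^m)$. We also give a polynomial-time design with finite-sample guarantees, which are nearly optimal for two factors.

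**Keywords:** factorial experiments; model misspecification; low-rank tensors; adaptive experimentation; simple regret

## 1 Introduction

Experimenters who cannot run every treatment combination have always relied on a model to speak for the combinations left out. Box and Draper (1959) observed that the bias of this model can matter more than sampling error. Digital platforms face an extreme form of the problem. They have enough traffic to measure any one variant precisely, but far too little to measure them all.

Wen, Chen, Sun and Zhang (2026) model the expected outcomes of such an experiment as a low-rank tensor. Their first stage uses tensor completion to discard factor levels. Their second stage compares the surviving combinations without a model. They offer this second stage, and the choice of when to switch to it, as insurance against an inaccurate model. Their theorems assume exact low rank, so the value of the insurance is left open. This leads to our question:

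> *When outcomes are only approximately low rank, how much protection against the approximation error can a given experimental budget buy?*

We make four contributions.

First, we find the regret that no design can avoid, with its exact constant whenever the budget exponent $k$ divides $m$ (Theorem 1). For other $k$ we bracket it. Without a signal assumption, the bracket has width at most $2\eta$.

Second, we show that this protection must be bought before levels are discarded. After $L_I$ rounds of halving, a fraction $1-2^{-L_I}$ of our lower bound remains even if the second stage has unlimited traffic (Corollary 1).

Third, we determine the corresponding floor for one-shot designs up to an absolute constant (Theorem 2). A strong signal removes the dependence on rank and incoherence for adaptive designs, but not for one-shot designs.

Fourth, we give a design based on linear programming whose guarantee holds at every $d$. For two factors we prove a nearly matching lower bound (Theorem 3).

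### 1.1 Relationship to Closely Related Literature

In linear bandits with known features in dimension $D$, misspecification is amplified by roughly $\sqrt D$ unless very many arms are sampled (Du et al. 2020; Lattimore et al. 2020). Dong and Yang (2023) study sparse models, and Maran and Szepesvári (2026) study kernel models. Here the features are unknown and must be learned from the same misspecified outcomes. In Jedra et al. (2024), the rewards are exactly low rank and misspecification comes only from estimating subspaces. Our lower bounds borrow the hidden-needle argument of this literature, and Theorem 3 also borrows its nearly orthogonal vectors.

The closest upper bounds come from cross approximation in the maximum norm. Maximal-volume crosses amplify the approximation error of a matrix by at most $(r+1)^2$ (Goreinov and Tyrtyshnikov 2011), and oversampling gives order $r$ (Ullrich 2026). Oseledets et al. (2008) obtain order $r^3$ for three-way Tucker tensors. Savostyanov (2014) treats tensor trains. His bound for nested crosses contains a geometric sum produced, like ours, by telescoping. These results do not assume incoherence, and they concern reconstruction from well-chosen crosses. We count the cost of finding the cells and optimize over all designs. We know of no earlier exact minimax constant or budget hierarchy for this problem.

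Our algorithms use several known tools. Sampling against random reference levels appears in Zhang (2019) and Shah et al. (2020). Comparing levels by their observed profiles is the idea of similarity-based collaborative filtering (Shah and Yu 2019). Lemma 5 combines a determinant potential, as in Awerbuch and Kleinberg (2008), with the tensor-power lifting of Barvinok (2014).

## 2 Our Approach: Match Levels and Then Compare

### 2.1 How Small Errors Compound

Suppose the baseline outcome is $h$, and each factor has one unknown level that multiplies the outcome by $u>1$. This model has rank one. If $h(u^k-1)=2\eta$, errors of size $\eta$ can hide the joint effect of any $k$ of these levels. An experiment of size $o(d^{k+1})$ is unlikely to test $k+1$ of them together. It therefore misses a gain of

$$h(u^m-1)=2\eta\,\frac{u^m-1}{u^k-1}.$$

Incoherence limits $u$ to $\sqrt{\mu_0r}$, and a signal requirement $h\ge\lambda$ limits $u^k$ to $1+2\eta/\lambda$. Our main theorem says that, when $k$ divides $m$, this example is asymptotically the worst in the whole Tucker class.

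### 2.2 Sampling Model and Decision Objective

Let $\mathcal T\in\mathbb R^{[d]^m}$ contain the expected outcomes. Testing cell $\mathbf i$ returns $\mathcal T(\mathbf i)+\xi$. The noise terms are i.i.d., centered and $\sigma^2$-sub-Gaussian, and $\sigma=0$ is allowed. After $N$ tests, a policy recommends a cell $J_N$. Its simple regret is

$$\mathrm{SReg}_N=\mathbb E\Big[\max_{\mathbf i}\mathcal T(\mathbf i)-\mathcal T(J_N)\Big].$$

A policy is *one-shot* if it chooses all its tests, possibly at random, before seeing any outcome. Its recommendation rule is unrestricted.

## 3 Algorithm

### 3.1 Screening by representatives

A level with an ordinary observed profile may be excellent in an untested context. We therefore keep one level for every observed profile, including unpromising profiles.

Split the factors into $g=\lceil m/k\rceil$ blocks $P_1,\dots,P_g$, all of size $k$ except possibly the last. A *level of block $b$* is an element of $[d]^{P_b}$. A *context* is a setting of the other blocks, and $\mathcal T(i,\omega)$ is the outcome of level $i$ in context $\omega$. Given a tolerance $\varepsilon$, level $a$ *represents* level $i$ on a set $\Omega$ of contexts if

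$$|\mathcal T(i,\omega)-\mathcal T(a,\omega)|\le\varepsilon\quad\text{for all }\omega\in\Omega.$$

**Lemma 1.** *Suppose $\|\mathcal T\|_\infty\le\bar B$. There is a procedure $\mathrm{Rep}(b,\Omega)$ that returns at most $\lceil4\bar B/\varepsilon\rceil^{|\Omega|}$ levels of block $b$. With probability at least $1-\delta$, every level is represented on $\Omega$ by one of them. It uses at most $Cd^k$ tests, where $C$ depends only on $|\Omega|,\bar B,\sigma,\varepsilon,\delta$.*

**Algorithm 1 (Match and compare).**

1. For each block $b$, draw a *panel* $S_b$ of $n$ independent uniform levels.
2. For each $b\ge2$, compute $W_b=\mathrm{Rep}\big(b,\prod_{b'\ne b}S_{b'}\big)$.
3. For every $(\tilde a_2,\dots,\tilde a_g)\in W_2\times\dots\times W_g$, set $A_b=S_b\cup\{\tilde a_b\}$ and grow a tree of depth $g$. A node $(a_1,\dots,a_{b-1})$ is extended by each
$$a_b\in\mathrm{Rep}\big(b,\ \{(a_1,\dots,a_{b-1})\}\times A_{b+1}\times\dots\times A_g\big).$$
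4. Test the leaves of all the trees equally often, and recommend the best empirical performer.

The algorithm needs upper bounds on $\mu_0r$, $\sigma$ and $\|\mathcal T\|_\infty$. It does not need $\eta$ or $\lambda$.

### 3.2 A polynomial-time alternative

Algorithm 1 enumerates profiles, so its leading constant is large. The next design instead writes each level as a signed combination of reference levels.

**Algorithm 2 (Bounded-weight completion).** The inputs are a radius $\tau\ge1$, a step count $M\ge0$, a replication number $n_0$, and a uniform random panel $S_j$ of size $n$ for each factor. When a cell is first needed, test it $n_0$ times and call the average $\widetilde{\mathcal T}$.

Treat separately each slice obtained by fixing the first $k-1$ factors. Start with $A_j=S_j$ for its free factors, and repeat the following $M+1$ times.

1. For each free factor $j$ and level $i$, let $\theta^{j,i}$ solve the linear program
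$$\mathrm{res}(j,i)=\min_{\|\theta\|_1\le\tau}\ \max_{\omega\in\prod_{l\ne j}A_l}\Big|\widetilde{\mathcal T}(i,\omega)-\sum_{a\in A_j}\theta_a\widetilde{\mathcal T}(a,\omega)\Big|.$$
2. Store the largest residual and the estimate
$$\widehat{\mathcal T}(\mathbf i)=\sum_{\mathbf a\in\prod_jA_j}\widetilde{\mathcal T}(\mathbf a)\prod_j\theta^{j,i_j}_{a_j}.$$
3. For a pair $(j,i)$ with the largest residual, add $i$ to $A_j$.

In each slice, keep the estimate whose stored residual is smallest. Recommend the largest estimated entry overall. With $M=0$ this is a one-shot design.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1 (Approximate low rank).** There is a tensor $\mathcal L=\mathcal G\times_1U_1\cdots\times_mU_m$ with $\|\mathcal T-\mathcal L\|_\infty\le\eta$ and $\|\mathcal L\|_\infty\le B$. Each $U_j\in\mathbb R^{d\times r}$ has orthonormal columns and satisfies $(d/r)\|U_j\|_{2,\infty}^2\le\mu_0$.

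Apart from the bound $B$, the condition on $\mathcal L$ is Assumption 1 of Wen et al. In particular, the multilinear ranks of $\mathcal L$ may be smaller than $r$.

**Assumption 2 (Signal strength).** For every split of the factors into row and column indices, the nonzero singular values of the resulting matricization of $\mathcal L$ are at least $\lambda d^{m/2}$.

Taking $\lambda=0$ removes this assumption, and we then read $2\eta/\lambda$ as $\infty$. For $k=1$, our proofs use only single-factor matricizations.

Let $R_d(N)$ be the minimax simple regret under these assumptions, and let $R_d^{\mathrm{os}}(N)$ be the minimax value over one-shot policies. Throughout, $1\le k<m$, $\eta>0$ and $\mu_0>1$. Limits are taken as $d\to\infty$, with all parameters except $N$ fixed. Define

$$q=\sqrt{\mu_0r},\qquad Q=\min\{q^k,\ 1+2\eta/\lambda\},\qquad F(s)=2\eta\,\frac{Q^s-1}{Q-1}.$$

### 4.2 Simple regret guarantees

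#### 4.2.1 Adaptive Designs

**Theorem 1 (The regret floor).**

*(i) If $B>2\eta Q^{m/k}/(Q-1)$ and $N=o(d^{k+1})$, then $\liminf R_d(N)\ge F(m/k)$.*

*(ii) For every $\varepsilon_0>0$ there is a constant $C$, independent of $d$, such that Algorithm 1 uses at most $Cd^k$ tests and has regret at most $F(\lceil m/k\rceil)+\varepsilon_0$. If $Q=q^k$, its regret is also at most $F(m/k)+2\eta+\varepsilon_0$.*

*In particular, if $k$ divides $m$, $B$ is as in (i), and $d^k\ll N\ll d^{k+1}$, then*

$$\lim_{d\to\infty}R_d(N)=2\eta\,\big(1+Q+\dots+Q^{m/k-1}\big).$$

Section EC.1 contains the proof.

Without a signal assumption, the floor has order $\eta(\mu_0r)^{(m-k)/2}$ once $\mu_0r\ge2$. Multiplying traffic by $d$ then divides the loss by about $\sqrt{\mu_0r}$. When the signal condition binds,

$$F(m/k)=\lambda\big[(1+2\eta/\lambda)^{m/k}-1\big],$$

which tends to $2\eta m/k$ as $\lambda/\eta$ grows. The noise level affects the traffic needed to reach the floor but not its height.

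For even $m$, a budget just above the threshold $d^{m/2}$ of Wen et al. gives the floor $2\eta(1+Q)$. The next result shows how little a second stage can add to that protection.

**Corollary 1 (Limits of a model-free second stage).** *Let $B$ be as in Theorem 1(i), and fix $\vartheta\in(0,1)$. Suppose that after $o(d^{k+1})$ tests, a policy commits to recommending from a product set with at most $\lceil\vartheta d\rceil$ levels per factor. Even with unlimited further testing, its worst-case regret is at least $(1-\vartheta)F(m/k)-o(1)$.*

This applies to the design of Wen et al. with $\vartheta=2^{-L_I}$, whichever completion method is used.

#### 4.2.2 One-Shot Designs

**Theorem 2 (The one-shot floor).** *Let $r\ge2$ and $q>2$, and let $B$ be sufficiently large in terms of $m,q,\eta,\lambda$.*

*(i) If $N=o(d^{k+1})$, then $\liminf R^{\mathrm{os}}_d(N)\ge\frac13(m-k)\,\eta\,q^{m-k+1}$.*

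*(ii) If $N\gg d^k\log d$, then $\limsup R^{\mathrm{os}}_d(N)\le15(m-k)\,\eta\,q^{m-k+1}$.*

Section EC.2 contains the proof.

Without a signal assumption, one-shot designs lag adaptive designs by one power of $q$, which corresponds to one power of $d$ in traffic. With a strong signal the difference is much larger. If $\lambda\ge2m\eta$, then for $k=1$,

$$F(m)\le\lambda(e^{2m\eta/\lambda}-1)\le2(e-1)m\eta<3.5\,m\eta.$$

So $O(d)$ adaptive tests achieve regret $3.5\,m\eta$. By Theorem 2 with $k=m-1$, every one-shot design of size $o(d^m)$ has limiting worst-case regret at least $\mu_0r\eta/3$. This is larger once $\mu_0r\ge11m$.

#### 4.2.3 Finite-Sample Performance

**Theorem 3.**

*(i) Fix an integer $p\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$, and put $D=\binom{r+p-1}{p}$. Run Algorithm 2 with*

$$n=\lceil8q^2\log(2mr/\delta)\rceil,\qquad M=m\lceil Dp\log_2(3q^2)\rceil,$$

$$\tau=\min\{\sqrt2q,\ (12D)^{1/(2p)}\},\qquad n_0=1+\lfloor2\sigma^2\varepsilon^{-2}\log(4d^m/\delta)\rfloor.$$

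*It uses at most $m\,n_0(n+M)^{m-k}d^k$ tests. Under Assumption 1, with probability at least $1-\delta$,*

$$\|\widehat{\mathcal T}-\mathcal T\|_\infty\le30m\,(\eta+\varepsilon)(\sqrt2q)^{m-k}\sqrt{1+r/p},$$

*and the recommendation loses at most twice this amount.*

*(ii) Let $m=2$, $\lambda=0$, $\mu_0\ge6$, $r\ge8$ even, $d\ge2r$ and $B\ge\eta q\sqrt r$. If $N+1\le d^2/18$, then*

$$R_d(N)\ge\frac{\eta q}{42}\sqrt{1+\frac r{\log d}}.$$

Section EC.3 contains the proof.

With $p=1$ and $m$ fixed, Algorithm 2 runs in polynomial time. Taking $\varepsilon=\eta$, it comes within a factor $O(\sqrt r)$ of the floor for $\lambda=0$.

For two factors, suppose $q^2(1+\sigma^2/\eta^2)\le d^{1/8}$. Take $\varepsilon=\eta$, $\delta=1/d$ and $p=\lfloor\log d/(4\log r)\rfloor$, so that $D\le r^p\le d^{1/4}$. The budget is then below $d^{3/2}$ for large $d$, and the two bounds agree up to a factor $O(\sqrt{\log r})$. Part (ii) also shows that the constant $C$ in Theorem 1 must in general be exponential in $r$.

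## 5 Numerical Illustration and Implementation in Practice

The table evaluates our formulas for $m=6$, $r=\mu_0=3$ and large $B$. Entries are limiting worst-case regrets in units of $\eta$. They are not simulation results.

| Budget | Adaptive, $\lambda=0$ | Adaptive, $\lambda=10\eta$ | One-shot, any $\lambda$ |
|---|---|---|---|
| $d\ll N\ll d^2$ | 728 | 19.86 | at least 1215 |
| $d^2\ll N\ll d^3$ | 182 | 7.28 | at least 324 |
| $d^3\ll N\ll d^4$ | 56 | 4.40 | at least 81 |

Two practical points follow from the proofs.

First, an unusual level is useful as a *reference*: the other factors should be retested in its presence. Step 2 of Algorithm 1 finds such levels, and this is how a strong signal is converted into robustness.

Second, good holdout accuracy cannot certify that elimination is safe. On the instances behind Corollary 1, the screening data coincide, with probability tending to one, with data from an exactly rank-one tensor. Any validation rule then gives the same verdict on both.

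We have not determined the exact constant when $k$ does not divide $m$. We also do not know whether the extra rank factor in Theorem 3 is necessary for three or more factors.

## References

Awerbuch, B., Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74.

Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*

Box, G., Draper, N. (1959). A basis for the selection of a response surface design. *J. Amer. Statist. Assoc.* 54.

Dong, J., Yang, L. (2023). Does sparsity help in learning misspecified linear bandits? arXiv:2303.16998.

Du, S., Kakade, S., Wang, R., Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Even-Dar, E., Mannor, S., Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

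Goreinov, S., Tyrtyshnikov, E. (2011). Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm. *Doklady Math.* 83.

Jedra, Y., Réveillard, W., Stojanovic, S., Proutiere, A. (2024). Low-rank bandits via tight two-to-infinity singular subspace recovery. arXiv:2402.15739.

Lattimore, T., Szepesvári, C., Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Maran, D., Szepesvári, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

Oseledets, I., Savostianov, D., Tyrtyshnikov, E. (2008). Tucker dimensionality reduction of three-dimensional arrays in linear time. *SIAM J. Matrix Anal. Appl.* 30.

Savostyanov, D. (2014). Quasioptimality of maximum-volume cross interpolation of tensors. *Linear Algebra Appl.* 458. arXiv:1305.1818.

Shah, D., Song, D., Xu, Z., Yang, Y. (2020). Sample efficient reinforcement learning via low-rank matrix estimation. *NeurIPS*.

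Shah, D., Yu, C. L. (2019). Robust max entrywise error bounds for tensor estimation from sparse observations via similarity based collaborative filtering. arXiv:1908.01241.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Ullrich, M. (2026). Skeleton approximation in the Chebyshev norm and Hilbert numbers. arXiv:2612.08098.

Wen, X., Chen, X., Sun, W. W., Zhang, Y. (2026). Policy-aware design of large-scale factorial experiments. arXiv:2604.08804.

Zhang, A. (2019). Cross: Efficient low-rank tensor completion. *Ann. Statist.* 47.

# Electronic Companion: Proofs

Let $x_j(i)=\sqrt d\,U_j(i,\cdot)^\top$. Then $\|x_j(i)\|\le q$, and $\mathbb E\,x_j(i)x_j(i)^\top=I$ for uniform $i$. Viewing $\Gamma=d^{-m/2}\mathcal G$ as a multilinear form,

$$\mathcal L(\mathbf i)=\Gamma\big(x_1(i_1),\dots,x_m(i_m)\big).$$

We use two elementary lemmas. All lemmas are proved in Section EC.4.

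**Lemma 2 (Panels).** *If $n^{-1}\sum_{a=1}^nz_az_a^\top\succeq\gamma^{-2}I$, then every vector $v$ equals $\sum_a\theta_az_a$ for some $\theta$ with $\|\theta\|_1\le\gamma\|v\|$.*

**Lemma 3 (Frames).** *Fix $u<q$. Let the rows of $Y\in\mathbb R^{d\times r}$ cycle through $\{1\}\times\{\pm1\}^{r-1}$, and then replace at most two rows by vectors of norm at most $u$. Uniformly over these replacements, $Y^\top Y/d\to I$. For large $d$, the column space of $Y$ has a $\mu_0$-incoherent orthonormal basis.*

## EC.1 Proof of Theorem 1 and Corollary 1

**Proof sketch.** The lower bound formalizes Section 2.1. For the upper bound, we replace the blocks of the optimal cell by representatives, one at a time. Each replacement changes $\mathcal L$ by at most about $2\eta$ in the tested contexts. Extrapolating to the optimal levels multiplies this by at most about $Q$ for each block not yet replaced.

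### EC.1.1 Lower bound

Choose $1<u<Q^{1/k}$ and put $h=2\eta/(u^k-1)$. Then $u<q$ and $h>\lambda$. If $u$ is close enough to $Q^{1/k}$, then also $hu^m\le B$.

For $\boldsymbol\alpha\in[d]^m$, let $t(\mathbf i)=|\{j:i_j=\alpha_j\}|$ and define

$$\mathcal L_{\boldsymbol\alpha}(\mathbf i)=hu^{t(\mathbf i)},\qquad
\mathcal T_{\boldsymbol\alpha}(\mathbf i)=\begin{cases}h+\eta,&t(\mathbf i)\le k,\\ hu^{t(\mathbf i)}+\eta,&t(\mathbf i)>k.\end{cases}$$

When $t(\mathbf i)\le k$, we have $\mathcal L_{\boldsymbol\alpha}(\mathbf i)\in[h,h+2\eta]$. Hence $\|\mathcal T_{\boldsymbol\alpha}-\mathcal L_{\boldsymbol\alpha}\|_\infty\le\eta$.

The tensor $\mathcal L_{\boldsymbol\alpha}$ has rank one. Its $j$th factor is the first column of the matrix in Lemma 3, with row $\alpha_j$ replaced by $ue_1$. Its only nonzero singular value in any matricization is at least $hd^{m/2}$. Both assumptions therefore hold for large $d$.

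Draw $\boldsymbol\alpha$ uniformly. Run the policy on $\mathcal T_{\boldsymbol\alpha}$ and on the constant tensor $h+\eta$, with the same noise and internal randomness. The second run is independent of $\boldsymbol\alpha$. The probability that it tests or recommends a cell with $t(\mathbf i)>k$ is at most

$$(N+1)\binom m{k+1}d^{-(k+1)}=o(1).$$

Outside this event the runs coincide, and the loss on $\mathcal T_{\boldsymbol\alpha}$ is $h(u^m-1)$. Letting $u\uparrow Q^{1/k}$ proves (i).

For Corollary 1, use the same coupling up to the time of commitment. Let $Z$ count the factors whose level $\alpha_j$ survives in the constant run. When the runs coincide, every surviving cell has value at most $hu^Z+\eta$. By independence and convexity,

$$\mathbb E\,u^Z\le(1-\vartheta+\vartheta u)^m+o(1)\le1-\vartheta+\vartheta u^m+o(1).$$

The expected loss is thus at least $(1-\vartheta)h(u^m-1)-o(1)$. Let $u\uparrow Q^{1/k}$ again. ∎

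### EC.1.2 Upper bound

Fix $\varepsilon\in(0,1)$, and write $\gamma=1+\varepsilon$, $\zeta=2\eta+\varepsilon$ and $\bar B=B+\eta$. If $a$ represents $i$ on $\Omega$, then

$$|\mathcal L(i,\omega)-\mathcal L(a,\omega)|\le\zeta\qquad(\omega\in\Omega).\tag{1}$$

**Step 1: Budget and good event.** For a level $i$ of block $b$, put $z_b(i)=\bigotimes_{j\in P_b}x_j(i_j)$. These vectors have second-moment matrix $I$ and norm at most $q^{|P_b|}$. Their empirical second-moment matrix $\Sigma_b$ on $S_b$ satisfies $\mathbb E\|\Sigma_b-I\|_F^2\le q^{4k}/n$.

Take $n=\lceil4gq^{4k}/\varepsilon^3\rceil$. Since $1-\gamma^{-2}\ge\varepsilon/2$, Markov's inequality gives, with probability at least $1-\varepsilon$,

$$\Sigma_b\succeq\gamma^{-2}I\quad\text{for all }b.\tag{2}$$

Every call to Rep has at most $(n+1)^{g-1}$ contexts. By Lemma 1, the numbers of calls and leaves are bounded independently of $d$. Choose $\delta$ so that all calls succeed with probability at least $1-\varepsilon$. A constant number of tests per leaf estimates all leaves within $\varepsilon/2$, with probability at least $1-\varepsilon$. The total budget is at most $Cd^k$. From now on, assume that all three events hold.

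**Step 2: The cost of extrapolation.** Let $\mathbf i^\star=(i_1^\star,\dots,i_g^\star)$ maximize $\mathcal T$. Consider the tree in which each $\tilde a_b\in W_b$ represents $i_b^\star$. We claim that, for $b\ge2$, there are weights $\theta$ with

$$\mathcal L(i_b^\star,\cdot)=\sum_{a\in A_b}\theta_a\mathcal L(a,\cdot),\qquad
\|\theta\|_1\le\chi_b:=\min\{\gamma q^{|P_b|},\ 1+\gamma^g\zeta/\lambda\}.\tag{3}$$

The identity holds in every context, tested or not.

The first bound follows by applying Lemma 2 to $z_b(i_b^\star)$. For the second, assume $\lambda>0$. Let $\Gamma_b$ be the linear map that contracts $\Gamma$ with a vector in block $b$. By Assumption 2, its nonzero singular values are at least $\lambda$.

Put $v=z_b(i_b^\star)-z_b(\tilde a_b)$. Square (1) and average over $\prod_{b'\ne b}S_{b'}$. By (2),

$$\zeta^2\ge(\Gamma_bv)^\top\Big(\bigotimes_{b'\ne b}\Sigma_{b'}\Big)(\Gamma_bv)\ge\gamma^{-2(g-1)}\|\Gamma_bv\|^2.$$

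The projection $\bar v$ of $v$ onto $(\ker\Gamma_b)^\perp$ therefore has norm at most $\gamma^{g-1}\zeta/\lambda$. We have $\Gamma_bz_b(i_b^\star)=\Gamma_b\big(z_b(\tilde a_b)+\bar v\big)$. Expanding $\bar v$ by Lemma 2 proves (3).

**Step 3: Telescoping.** In this tree, follow a path $\mathbf a=(a_1,\dots,a_g)$ on which each $a_b$ represents $i_b^\star$. For $b<g$, define

$$\Delta_b=\mathcal L(a_{<b},i_b^\star,i^\star_{>b})-\mathcal L(a_{<b},a_b,i^\star_{>b}).$$

Expand every block after $b$ using (3). All the resulting contexts were used in the call that returned $a_b$. Hence (1) gives $|\Delta_b|\le\zeta\prod_{b'>b}\chi_{b'}$.

The last call gives $\mathcal T(a_{<g},i_g^\star)\le\mathcal T(\mathbf a)+\varepsilon$. Therefore

$$\mathcal T(\mathbf i^\star)\le\eta+\mathcal L(a_{<g},i_g^\star)+\sum_{b<g}\Delta_b
\le\mathcal T(\mathbf a)+\zeta\sum_{b=1}^g\prod_{b'>b}\chi_{b'}.$$

Choosing among the leaves loses at most another $\varepsilon$. The failure events add at most $6\varepsilon\bar B$ in expectation. As $\varepsilon\to0$, the resulting bound tends to

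$$2\eta\big[1+Q'(1+Q+\dots+Q^{g-2})\big],\qquad Q'=\min\{q^{|P_g|},\ 1+2\eta/\lambda\}.$$

Since $Q'\le Q$, this is at most $F(g)$. If $Q=q^k$, then $Q'=q^{|P_g|}$, and the bound equals

$$2\eta+2\eta\,\frac{Q^{m/k}-Q'}{Q-1}\le2\eta+F(m/k).$$

This proves (ii). ∎

## EC.2 Proof of Theorem 2

### EC.2.1 Lower bound

Choose $2<v<u<q$ and set $H=\eta uv/(u-v)$. Taking $u$ and $v$ close enough to $q$ ensures that

$$uv^{m-k}\ge\tfrac23q^{m-k+1},\qquad v^{m-k}\ge u^{m-k-1},\qquad Hu^{-k}>\lambda.$$

We require $B\ge Hu^{m-k}$.

Independently in each factor, draw two distinct uniform levels $\alpha_j$ and $\beta_j$, which we call *rare*. Let $(u_1,u_2)$ equal $(u,v)$ in instance $+$ and $(v,u)$ in instance $-$. Form $Y_j$ as in Lemma 3, with row $\alpha_j$ equal to $u_1e_1$ and row $\beta_j$ equal to $u_2e_2$. Define

$$\mathcal L^\pm(\mathbf i)=H\sum_{c=1}^2u_c^{-k}\prod_{j=1}^mY_j(i_j,c).$$

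By Lemma 3, these tensors are incoherent for large $d$. Each matricization has two nonzero singular values, equal to $(1+o(1))Hu_c^{-k}d^{m/2}$ for $c=1,2$. So Assumption 2 holds as well.

Consider a cell with $t$ rare coordinates. Term $c$ equals $Hu_c^{t-k}$ times a coefficient in $\{0,\pm1\}$ that is the same in both instances. If $l=k-t\ge0$, the term differs between the instances by at most

$$H(v^{-l}-u^{-l})\le H\,l\,v^{1-l}(v^{-1}-u^{-1})\le\eta,$$

because $v>2$. Define $\mathcal T^\pm=(\mathcal L^++\mathcal L^-)/2$ on cells with $t\le k$, and $\mathcal T^\pm=\mathcal L^\pm$ elsewhere. Then $\|\mathcal T^\pm-\mathcal L^\pm\|_\infty\le\eta$.

The cells $\boldsymbol\alpha$ and $\boldsymbol\beta$ have values $Hu_1^{m-k}$ and $Hu_2^{m-k}$. At every other cell, $|\mathcal L^\pm|\le Hu^{m-k-1}$, as the following cases show.

- If $t=0$, the sum has absolute value at most $2Hv^{-k}\le H$.
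- If $1\le t<m$, at most one term is nonzero, and its absolute value is at most $Hu^{m-k-1}$.
- If $t=m$, the cell contains both kinds of rare level, so both terms vanish.

The same bound holds for $\mathcal T^\pm$. Thus $\|\mathcal L^\pm\|_\infty\le B$, and the two instances have different optimal cells. Missing the optimum costs at least

$$H(u^{m-k}-v^{m-k})\ge(m-k)\,\eta\,uv^{m-k}.$$

A one-shot design contains a cell with $t>k$ with probability at most $N\binom m{k+1}(2/d)^{k+1}=o(1)$. Otherwise its data have the same law in both instances. For a uniformly chosen sign, it therefore misses the optimum with probability at least $\frac12-o(1)$. This proves (i). ∎

### EC.2.2 Upper bound

Write $m'=m-k+1$ and $\bar\eta=\eta+\varepsilon$. We may generate $n_0$ noise values for every cell in advance, so that $\widetilde{\mathcal T}$ is defined everywhere. With $n_0$ as in Theorem 3, a union bound gives, with probability at least $1-\delta/2$,

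$$\|\widetilde{\mathcal T}-\mathcal L\|_\infty\le\bar\eta.\tag{4}$$

Call level $i$ of factor $j$ *covered* if $x_j(i)=\sum_{a\in A_j}\theta_ax_j(a)$ for some $\|\theta\|_1\le\tau$. Under (4), a covered level has $\mathrm{res}(j,i)\le(1+\tau)\bar\eta$.

**Lemma 4 (Completion error).** *Assume (4). Suppose every panel has second-moment matrix at least $\gamma^{-2}I$, and $\tau\le\gamma q$. An estimate whose stored residual is at most $(1+\tau)\bar\eta$ satisfies, on its slice,*

$$\|\widehat{\mathcal T}-\mathcal L\|_\infty\le\bar\eta\,[\tau+2m'(1+\tau)]\,(\gamma q)^{m'-1}.$$

Run Algorithm 2 with $M=0$, $\gamma=1+\varepsilon$, $\tau=\gamma q$ and $\delta=\varepsilon$. Choose the panel size as for (2), with blocks of size one. The budget is $O(d^k\log d)$. On the good event, Lemma 2 shows that every level is covered, so Lemma 4 applies.

The loss is at most $2\|\widehat{\mathcal T}-\mathcal T\|_\infty$, and the failure events contribute $O(\varepsilon\bar B)$. As $\varepsilon\to0$, the regret bound tends to

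$$2\eta q^{m'}\big[q^{-m'}+1+2m'(1+1/q)\big]\le2\eta q^{m'}\big(\tfrac54+3m'\big)\le15(m-k)\,\eta q^{m'}.\qquad∎$$

## EC.3 Proof of Theorem 3

### EC.3.1 Upper bound

In each slice, every tested cell has at most one coordinate outside reference sets of size at most $n+M$. This gives the stated budget.

The matrix Chernoff inequality (Tropp 2012) gives the following bound. For $n$ i.i.d. vectors in $\mathbb R^r$ with second-moment matrix $I$ and norm at most $q$, the empirical second-moment matrix fails to dominate $I/2$ with probability at most $re^{-n/(8q^2)}$. Hence, with probability at least $1-\delta$, all panel matrices dominate $I/2$ and (4) holds.

**Lemma 5 (Few uncovered levels).** *On this event, with $\tau$ as in Theorem 3, at most $Dp\log_2(3q^2)$ uncovered levels can be added to any one set $A_j$.*

It follows that in one of the $M+1$ iterations, the level with the largest residual is covered. The retained estimate therefore has residual at most $(1+\tau)\bar\eta$. Lemma 4 with $\gamma=\sqrt2$ gives

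$$\|\widehat{\mathcal T}-\mathcal T\|_\infty\le5m\tau\bar\eta\,(\sqrt2q)^{m-k}.$$

Finally, $D\le[e(1+r/p)]^p$, so $\tau\le6\sqrt{1+r/p}$. ∎

### EC.3.2 Lower bound

The idea is to disguise the row and column through one large entry as ordinary low-rank signal. Put

$$s=r/2,\qquad u=q/\sqrt{12},\qquad\beta=\min\{1,\sqrt{4\log d/s}\},\qquad H=\eta/\beta.$$

Then $u\ge\sqrt s\ge2$ and $1/u\le s^{-1/2}\le\beta$. Let $\ell=\lfloor d/(3s)\rfloor\ge d/(6s)$. Give each level $i$ a pair $(z_i,a_i)\in\mathbb R^s\times\mathbb R^s$ as follows.

- For each $c\in[s]$, there are $\ell$ *probes* with pair $(\sqrt s\,e_c,0)$.
- For each $c\in[s]$, there are $\ell$ *fillers* with pair $(0,-e_c)$.
- The remaining levels, at least $d/3$ of them, are *candidates*. They have $z_i=0$ and $a_i\in\{\pm s^{-1/2}\}^s$.

Choose the candidate vectors to have pairwise inner products at most $\beta$ in absolute value. This is automatic if $\beta=1$. Otherwise, by Hoeffding's inequality, random signs violate it for a given pair with probability at most $2d^{-2}$, so a valid choice exists.

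Let $\mathcal T_0(i,j)=H(\langle a_i,z_j\rangle+\langle z_i,a_j\rangle)$. Its entries are at most $H$, and it vanishes on pairs of candidates. For candidates $i^\star,j^\star$, form $\mathcal T$ by adding $Hu$ to the single entry $(i^\star,j^\star)$.

We check Assumption 1. Put $a=a_{i^\star}$ and $b=a_{j^\star}$, and define

$$y_i=z_i+u\mathbf 1_{i=i^\star}b,\qquad w_j=z_j+u\mathbf 1_{j=j^\star}a,$$

$$\mathcal L(i,j)=H\big[a_i^\top(I-aa^\top)w_j+y_i^\top(I-bb^\top)a_j+u^{-1}\langle y_i,b\rangle\langle a,w_j\rangle\big].$$

Expanding gives

$$\frac{(\mathcal L-\mathcal T)(i,j)}H=(\mathbf 1_{i=i^\star}-\langle a_i,a\rangle)\langle a,z_j\rangle+\langle z_i,b\rangle(\mathbf 1_{j=j^\star}-\langle b,a_j\rangle)+\frac{\langle z_i,b\rangle\langle a,z_j\rangle}u.$$

The three terms are supported, respectively, where only $j$, only $i$, or both are probes. Each has absolute value at most $\beta$. Thus $\|\mathcal L-\mathcal T\|_\infty\le\eta$ and $\|\mathcal L\|_\infty\le Hu+\eta\le\eta q\sqrt r$.

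The matrix $\mathcal L$ is bilinear in the $r$-dimensional vectors $(y_i,a_i)$ and $(w_j,a_j)$. For each family, the probes and fillers alone contribute $\mathrm{diag}(\ell sI,\ell I)$ to the sum of outer products. After orthonormalization, every squared row norm is therefore at most

$$\frac{u^2+s}{\ell s}\le\frac{12u^2}d=\frac{\mu_0r}d.$$

Now draw the two candidates independently and uniformly, and couple the policy with its run on $\mathcal T_0$. With probability at least $1-9(N+1)/d^2\ge\frac12$, it neither tests nor recommends $(i^\star,j^\star)$. It then loses at least $H(u-1)\ge Hu/2$. Hence $R_d(N)\ge\eta q/(4\sqrt{12}\,\beta)$. The claim follows from

$$\beta^{-2}=\max\{1,\ r/(8\log d)\}\ge(1+r/\log d)/9.\qquad∎$$

## EC.4 Proofs of the Lemmas

**Proof of Lemma 1.** We use Median Elimination (Even-Dar et al. 2006). Given $K$ arms with rewards in $[0,1]$, it returns an $\varepsilon'$-optimal arm with probability at least $1-\delta'$, using $O(K\varepsilon'^{-2}\log(2/\delta'))$ pulls.

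Let $f(i)=(\mathcal T(i,\omega))_{\omega\in\Omega}$. Cover the cube $[-\bar B,\bar B]^\Omega$ by $\lceil4\bar B/\varepsilon\rceil^{|\Omega|}$ maximum-norm balls of radius $\varepsilon/4$, centered in the cube.

For each center $c$, define a bandit problem whose arms are the levels of the block. A pull of arm $i$ averages $1+\lceil64\sigma^2|\Omega|/\varepsilon^2\rceil$ fresh tests per context, clips the resulting vector $\hat f$ to the cube, and returns the loss $\|\hat f-c\|_\infty$. This loss lies in $[0,2\bar B]$, and its mean is within $\varepsilon/8$ of $\|f(i)-c\|_\infty$.

Run Median Elimination to accuracy $\varepsilon/4$ for each center, dividing $\delta$ equally among the runs. If $\|f(i)-c\|_\infty\le\varepsilon/4$, a successful run returns a level $a$ with $\|f(a)-c\|_\infty\le3\varepsilon/4$. This level represents $i$. ∎

**Proof of Lemma 2.** Let $\Sigma=n^{-1}\sum_az_az_a^\top$ and $\theta_a=n^{-1}z_a^\top\Sigma^{-1}v$. Then $\sum_a\theta_az_a=v$. By Cauchy–Schwarz, $\|\theta\|_1^2\le v^\top\Sigma^{-1}v\le\gamma^2\|v\|^2$. ∎

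**Proof of Lemma 3.** Each full cycle of rows has second-moment matrix $I$, so $Y^\top Y=dI+O(1)$. The matrix $U=Y(Y^\top Y)^{-1/2}$ satisfies $d\|U\|_{2,\infty}^2\le(1+o(1))\max\{r,u^2\}$. For large $d$ this is below $q^2$, because $\mu_0>1$ and $u<q$. ∎

**Proof of Lemma 4.** Number the free factors $1,\dots,m'$, and extend $\mathcal L$ multilinearly to signed weights on levels. Write $\theta_j=\theta^{j,i_j}$. By (4),

$$|\widehat{\mathcal T}(\mathbf i)-\mathcal L(\theta_1,\dots,\theta_{m'})|\le\bar\eta\tau^{m'}\le\bar\eta\tau(\gamma q)^{m'-1}.$$

The residual bound and (4) give $|\mathcal L(i_j,\omega)-\mathcal L(\theta_j,\omega)|\le2(1+\tau)\bar\eta$ for all $\omega\in\prod_{l\ne j}A_l$.

Replace $i_1,\dots,i_{m'}$ by $\theta_1,\dots,\theta_{m'}$ one at a time. At step $j$, every earlier argument is a weight vector on its reference set, with $\ell_1$ norm at most $\tau\le\gamma q$. By Lemma 2, every later argument can be replaced by weights on its panel with $\ell_1$ norm at most $\gamma q$. Each step therefore changes $\mathcal L$ by at most $2(1+\tau)\bar\eta(\gamma q)^{m'-1}$. Summing over the $m'$ steps proves the lemma. ∎

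**Proof of Lemma 5.** If $\tau=\sqrt2q$, every level is covered by Lemma 2. So assume $\tau^{2p}=12D$.

Let $Z(i)=x_j(i)^{\otimes p}$, a vector in the $D$-dimensional space of symmetric tensors. For a probability vector $\pi$ on $A_j$, put

$$V_\pi=2^{-p}I+\sum_a\pi_aZ(a)Z(a)^\top,\qquad\Psi(A_j)=\max_\pi\det V_\pi.$$

The potential $\Psi$ is nondecreasing in $A_j$ and lies between $2^{-pD}$ and $(2^{-p}+q^{2p})^D$.

Suppose $i$ is uncovered. By separation, there is $\phi$ with $|\langle\phi,x_j(a)\rangle|\le1$ on $A_j$ and $\langle\phi,x_j(i)\rangle>\tau$. The panel bound gives $\|\phi\|^2\le2$. Let $V=V_\pi$ attain $\Psi(A_j)$, and put $\Phi=\phi^{\otimes p}$. Then $\Phi^\top V\Phi\le2$, so Cauchy–Schwarz gives

$$12D<\langle\Phi,Z(i)\rangle^2\le2\,Z(i)^\top V^{-1}Z(i).$$

Mix $\pi$ with mass $w=1/(2D)$ at $i$. The new matrix dominates $(1-w)\big(V+wZ(i)Z(i)^\top\big)$. Its determinant is therefore at least

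$$(1-w)^D(1+6Dw)\det V\ge2\det V.$$

Each uncovered addition thus doubles $\Psi$. There can be at most $D\log_2\big(1+(2q^2)^p\big)\le Dp\log_2(3q^2)$ of them. ∎
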